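# N-Learners Problem: Fusion by Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rao, Oblow, Glover and Liepins stated that $N$ probably approximately correct learners can be fused into a system with at least the confidence of the best learner, provided that the fuser's class has an *isolation property* and small Vapnik-Chervonenkis dimension. We take isolation to mean that the class contains the coordinate projections. This is what their proof uses, and under their printed definition the theorem is false. We then prove the theorem by a single identity, using no sample-size bound, no condition on dimension and no independence. The fuser selects the learner with the best guarantee. For consistent learners trained on one sample, this is the original rule of least empirical error with a particular tie-break. The fuser must know which guarantee is best, and we show that this requirement cannot be dropped.

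We also show that if the learners are known only to be independent and to meet a given precision and confidence, then projections are the only fixed rules that preserve both. In that setting the original claims for equal-weight voting fail, and we prove a version with a loss in precision.

**Keywords and Phrases:** N-learners problem, PAC learning, isolation property, open fusion, closed fusion.

## 1. INTRODUCTION

A system with several trained components, such as a robot with one classifier per sensor, must turn their answers into one. A basic requirement is that the combined answer be as reliable as that of the best component.

Rao, Oblow, Glover and Liepins [8] posed this question for learners in Valiant's model [10] and called it the *N-learners problem*. Their main theorem [8, Theorem 3] says that the requirement can be met if the fuser's class has the isolation property and its VC dimension is no larger than that of any learner. They argue by treating fusion as a second learning problem. The fuser minimizes empirical error, isolation lets it imitate any learner, and the sample-size bound of Blumer et al. [2] is applied to the fuser's class. Rao developed the isolation method further for classifiers [5] and sensors [6]. Voting fusers are studied in [7]. A recent result shows that the majority of three independent consistent learners is optimal up to a constant factor [9].

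We treat the two settings of [8].

(a) **Open Fusion:** The fuser sees the sample and the learners' hypotheses. With isolation in projection form, we show that imitation alone proves the main theorem, along with its variant for separate samples (Theorem 1). The second learning problem, which contains all the statistical machinery, can be removed. Removing it also repairs the argument, because the bound of [2] does not apply to that problem.

(b) **Closed Fusion:** The fuser sees only the learners' outputs on the test point. Theorem 1 gives a linear threshold fuser, with a single nonzero weight, that matches the best learner. The equal-weight rules of [8, Theorems 5 and 6] do not in general do so (Theorem 2). For independent learners we recover the confidence at a weaker precision (Theorem 3).

Neither ingredient of Theorem 1 is new. Imitation is the idea of [8], and choosing the learner with the best guarantee is the customary baseline against which fusion is compared in [5]. Our point is that this baseline already proves the whole theorem, and that the stronger readings suggested by the original proof are false. Theorem numbers from [8] refer to the 1991 report. Of its journal version and of [5,6,7] we have seen only the abstracts.

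Sections 2 and 3 set up the problem and the comparison of learners. Section 4 proves the main theorem and examines its hypotheses. Section 5 deals with voting.

## 2. LEARNERS AND FUSERS

Let $X$ be a domain and $C\subseteq 2^X$ a class of concepts. We identify sets with their membership functions and assume measurability throughout. An *$m$-sample* of a target $c\in C$ consists of $m$ points drawn independently from a distribution $P_X$ and labeled by $c$. The *error* of a hypothesis $f$ is $\mu(c\Delta f)$, the $P_X$-probability that $f$ and $c$ disagree.

A learner with output $f$ meets the *$(\epsilon,\delta)$-condition* if, for every $c\in C$ and every $P_X$,

$$Prob[\mu(c\Delta f)>\epsilon]\le\delta. \tag{2.1}$$

The probability is over the training data and any internal randomness. A learner is *consistent* if its output agrees with all of its examples.

Learner $L_i$, $1\le i\le N$, outputs $f_i$ from a class $H_i$. The fuser chooses a rule $g:\{0,1\}^N\to\{0,1\}$ from a class $H_F$, and the *composite system* outputs

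$$x\mapsto g(f_1(x),\ldots,f_N(x)).$$

We say that $H_F$ has the *isolation property* if it contains each projection $\pi_i(y)=y_i$. The proof in [8] uses isolation in this sense, and as we recall it is the definition adopted in [6]. Example 4.1 discusses the definition printed in [8].

## 3. RANKING OF LEARNERS

As in [8], learners are compared at a common precision $\epsilon$. Each $L_i$ comes with an *adjusted* parameter $\delta_i$ for which it meets the $(\epsilon,\delta_i)$-condition, and a smaller value is better. For a consistent learner with $m$ examples, $C\subseteq H_i$ and $VCdim(H_i)=d_i$, the value taken in [8] is $\delta_i=D(d_i,m)$, where

$$D(d,m)=2(13/\epsilon)^{2d}e^{-m\epsilon/4}. \tag{3.1}$$

The best learner is then one of least dimension. Our proof accepts any valid $\delta_i$, including the exact worst-case failure probability.

The goal is a composite system that meets the $(\epsilon,\delta_F)$-condition with $\delta_F\le\min_i\delta_i$.

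## 4. FUSION AS SELECTION

**Theorem 1.** *Let each $L_i$ meet the $(\epsilon,\delta_i)$-condition, let $H_F$ contain the projections, and let $k$ be an index minimizing $\delta_i$. Then the composite system with rule $\pi_k$ meets the $(\epsilon,\delta_F)$-condition with*

$$\delta_F=\min_i\delta_i .$$

*If the learners and the fuser share one sample and $L_k$ is consistent, then $\pi_k$ also has the least empirical error in $H_F$.*

**Proof:** The index $k$ does not depend on the training data, and

$$\pi_k(f_1(x),\ldots,f_N(x))=f_k(x)\quad\text{for all }x\in X.$$

Hence the composite system has error greater than $\epsilon$ exactly when $L_k$ does, which has probability at most $\delta_k$. If $L_k$ is consistent, the same identity shows that $\pi_k$ has empirical error zero. QED

Theorem 1 contains the following statements of [8], with isolation in projection form.

(i) *Common sample* [8, Theorem 3]. The same conclusion is stated there under three further assumptions: a restriction on the type of domain, independence of the learners, and $VCdim(H_F)\le\min_i d_i$. None is needed. For the consistent learners treated there, our fuser is an instance of their empirical-error rule.

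(ii) *Separate samples* [8, Theorem 4]. Isolation is required for this case in the introduction of [8]. The three bounds on the size of $H_F$ are not needed. The case with label noise is included, since the proof of the confidence bound never uses how the training data were generated.

(iii) *Closed fusion*, as claimed in the abstract of [8]. The rule $\pi_k$ is the linear threshold function $y_k\ge 1$, and it uses neither the sample nor descriptions of the hypotheses.

The inequality $\delta_F\le\min_i\delta_i$ cannot in general be made strict. If all learners return the same hypothesis and $H_F$ contains only the projections, the composite system coincides with each learner.

The next three examples explain the form of the theorem. Its proof does not depend on them.

**Example 4.1.** *The definition of isolation:*

The printed definition asks, for each $i$, for a set $h_i\in H_F$ that contains the origin and the unit vector $e_i$, but no nonzero vertex with $y_i=0$. For $N=2$, the class

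$$h_1=\{00,10,11\},\qquad h_2=\{00,01,11\}$$

satisfies this and has dimension 1. Let $C=H_1=H_2=\{\emptyset,X\}$, so that consistent learners are always exact. For the target $\emptyset$, both rules give error 1, although $D(1,m)\to0$ as $m\to\infty$. So the theorem is false under the printed definition.

That definition does suffice if $N\ge2$ and the fuser may recode its inputs. For any $j\neq k$, the rule $h_k$ applied to $(1-y_k)e_j$ returns $y_k$, and the proof above goes through.

Without recoding, no property weaker than ours suffices in Theorem 1 when $\epsilon<2^{-N}$. Suppose $\pi_k\notin H_F$. Take $X=\{0,1\}^N$ with the uniform distribution and $C=\{\pi_k\}$. Let each $L_j$ independently output $\pi_j$ with probability $1/4$, and $\pi_k$ otherwise. Then we may take $\delta_k=0$. With positive probability $f_j=\pi_j$ for all $j$, and then every rule in $H_F$ has error at least $2^{-N}>\epsilon$.

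**Example 4.2.** *The fuser must know the ranking:*

We use the standard lower-bound device of flipping unseen labels. Let $P_X$ be uniform on $2m$ points, and let $\epsilon<1/4$. Choose $c\subseteq X$ uniformly at random and put $C=\{c,X-c\}$. Draw an $m$-sample of $c$. Let $c'$ agree with $c$ at the sampled points and disagree with it elsewhere.

One learner has class $C$ and outputs $c$. The other has class $2^X$ and outputs $c'$. Both are consistent, and for a fixed target they are independent, because the first output is constant. The class $H_F=\{\pi_1,\pi_2\}$ has dimension 1. So all hypotheses of [8, Theorem 3] hold, and $\min_i\delta_i\le D(1,m)\to0$.

Number the two learners at random, and consider any fusion procedure whose only inputs are the sample and the two hypotheses. Exchanging $c$ with $c'$ and reversing the numbering leaves these inputs unchanged. Given the inputs, each of the two hypotheses is therefore equally likely to be the target. Since $\mu(c\Delta c')\ge1/2$, no output is within $\epsilon$ of both.

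The procedure thus fails with probability at least $1/2$ on average, and so also for some fixed $c$ and numbering. In particular, empirical-error minimization with an uninformed tie-break does not achieve the conclusion of the theorem.

**Example 4.3.** *The fuser's dimension gives no guarantee:*

The proof in [8] obtains $\delta_F$ by inserting $VCdim(H_F)$ into the bound for a single learner. The inequality $D(VCdim(H_F),m)\le\min_i D(d_i,m)$ then follows from the monotonicity of (3.1). However, its left side need not bound the failure probability. The vectors on which the fuser trains are not independent examples, because the $f_i$ were fitted to the same sample. This is the familiar reason for using held-out predictions in stacking [11].

No choice of fuser repairs this. Keep $X$, $\epsilon$ and $H_F$ from Example 4.2, but let $C=H_1=H_2=2^X$, with a uniformly random target $c$. The sample does not distinguish $c$ from $c'$. Every composite system therefore fails with probability at least $1/2$ for some target, while $D(VCdim(H_F),m)\to0$.

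## 5. FUSION BY VOTING

Theorems 5 and 6 of [8] concern independent learners with a common $\delta<1/2$. They assert that $\delta_F\le\delta$ for the rule $\sum_i y_i\ge rN$, for certain $r$ and $N$. Their proofs estimate how many learners fail. But a vote can have error above $\epsilon$ even when no learner does [1,3].

In fact every rule other than a projection has this defect. The next theorem is a PAC analogue of a theorem of Peng, Garg and Kleinberg [4] on calibrated predictors. Its proof follows their plan of mixing one bad case for each learner.

**Theorem 2.** *Let $0<\epsilon<1$ and $0<\delta<1/2$, and let $g:\{0,1\}^N\to\{0,1\}$ be a fixed rule that is not a projection. There are $N$ learners for a common concept class, trained on independent samples of equal size, such that:*

*(i) each meets the $(\epsilon,\delta)$-condition;*

*(ii) for some target and distribution, the composite system with rule $g$ has error greater than $\epsilon$ with probability at least $1-\delta$.*

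**Proof:** We claim that there is $b\in\{0,1\}$ such that, for every $i$, some vector $y^{(i)}$ has $y^{(i)}_i=b$ and $g(y^{(i)})\ne b$. If this fails for $b=0$, then $g\le\pi_i$ for some $i$. If it fails for $b=1$, then $g\ge\pi_j$ for some $j$. Both together force $i=j$ and $g=\pi_i$, which is excluded.

Let $X=\{0,1,\ldots,N\}$ and $C=\{\emptyset,X\}$. Define $u_k(0)=b$ and $u_k(i)=y^{(i)}_k$ for $i\ge1$. Choose $a$, $\theta$ and $\gamma>0$ with

$$\epsilon<a<1,\qquad a(1-1/N)+\gamma\le\theta\le\epsilon-\gamma .$$

This is possible for $a$ close enough to $\epsilon$. Take $m\ge N/(4\gamma^2\delta)$. By Chebyshev's inequality, the empirical error of a fixed hypothesis on an $m$-sample differs from its error by $\gamma$ or more with probability at most $\delta/N$.

Learner $L_k$ outputs $u_k$ if the empirical error of $u_k$ is at most $\theta$. Otherwise it outputs the target, which its first label reveals. It fails only if $u_k$ has error above $\epsilon$ and empirical error at most $\theta$. This proves (i).

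For (ii), take the target with constant value $b$. Put mass $a/N$ on each of $1,\ldots,N$ and the remaining mass on $0$. Each $u_k$ is correct at $0$ and at $k$, so its error is at most $a(1-1/N)$. With probability at least $1-\delta$, therefore, every $L_k$ outputs $u_k$. The fuser then receives $y^{(i)}$ at each point $i\ge1$ and misclassifies it. Its error is at least $a>\epsilon$. QED

For $N\ge2$, an equal-weight rule is symmetric and hence is not a projection. Theorems 5 and 6 of [8] therefore do not follow from independence and the $(\epsilon,\delta)$-condition, which are all that their proofs use. The standard first-moment argument for votes gives the following substitute.

**Theorem 3.** *Let $N$ independent learners each meet the $(\epsilon,\delta)$-condition. Let $0<r<1$ and $\rho=\min(r,1-r)$, and suppose that $0<t<\rho-\delta$. Then the rule $\sum_i y_i\ge rN$ meets the*

$$\left(\frac{\epsilon}{\rho-\delta-t},\ \frac{\delta}{Nt^2}\right)\text{-condition}.$$

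*In particular, at this precision its confidence is at least $1-\delta$ once $N\ge1/t^2$.*

**Proof:** Call a learner *good* if its error is at most $\epsilon$, and let $B$ count the others. The mean and variance of $B$ are both at most $N\delta$. By Chebyshev's inequality, $B\le(\delta+t)N$ except with probability at most $\delta/(Nt^2)$.

Assume this bound on $B$. Wherever the vote $h$ is wrong, at least $\rho N$ learners are wrong, and at least $(\rho-\delta-t)N$ of them are good. Integrating over $X$,

$$(\rho-\delta-t)N\,\mu(c\Delta h)\le\sum_{i\ \mathrm{good}}\mu(c\Delta f_i)\le N\epsilon .$$

QED

## 6. CONCLUSIONS

When isolation means that the projections are available, the main theorem of [8] follows by selecting the learner with the best guarantee. The conditions on dimension, domain and independence play no role. The printed definition of isolation must be amended, and the fuser must know the ranking of the learners.

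We have not proved the equal-weight voting theorems of [8] as stated, because they are false for general independent learners. Theorem 3 recovers their confidence at a weaker precision. A fixed rule that does better than selection must use more than the $(\epsilon,\delta)$-condition and independence, as [9] does with consistency within a VC class.
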